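# An Over-Weighted Second-Order Corrector with Random Step Lengths for $P_*(\kappa)$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order interior-point methods usually multiply the Newton direction by $\theta$ and the corrector by $\theta^2$. We study the coefficient $\omega\theta^2$ for $P_*(\kappa)$-linear complementarity problems, starting from a feasible point strictly inside a fixed wide neighborhood $\mathcal N_\infty^-$. For every fixed $\omega>1$, independent uniform step lengths give $O((1+\kappa)\sqrt nL)$ iterations, up to a polylogarithmic factor and with high probability. The Newton direction is not split and the order remains two. If centering is omitted altogether, the bound grows only by $O((1+\kappa)L^2)$. With positive centering and a constant step length, the bound is $O((1+\kappa)n^{3/5}L)$. For these two step rules the usual weight $\omega=1$ is a threshold: to remain in the neighborhood on all monotone problems, small steps must be $O(n^{-2/3})$ if $\omega=1$ and $O(n^{-1})$ if $0\le\omega<1$.

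*Mathematics Subject Classification.* Primary 90C51; Secondary 90C33.

*Keywords.* Interior-point methods, $P_*(\kappa)$-matrix, wide neighborhood, second-order corrector, affine scaling, random step lengths.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for vectors $x,s$ with
$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0 .$$
We assume that $M$ is a $P_*(\kappa)$-matrix in the sense of Kojima et al. [7], that is,
$$x^TMx\ \ge\ -4\kappa\sum_i\max\{x_i(Mx)_i,0\}\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

Classical interior-point methods reduce the gap by the factor $\exp(-L)$ in $O((1+\kappa)\sqrt nL)$ iterations [7]. Ma, Végh and Vladu [10] have recently improved the dependence on $\kappa$. Our subject is the dependence on $n$ in the wide neighborhood $\mathcal N_\infty^-$, where the standard analysis of the Newton direction gives $n$ in place of $\sqrt n$. Two remedies are well known.

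The first is to raise the order. For linear programming, Hung and Ye [5] obtained $O(n^{(r+1)/(2r)}L)$ iterations with order $r$. Without centering, the power series method of Monteiro, Adler and Resende [12] takes $O((\sqrt nL)^{1+1/r})$ iterations. In both bounds the exponent of $n$ is $3/4$ at order two, and it approaches $1/2$ only as the order grows. See [9] for high-order methods for sufficient LCPs.

The second remedy, due to Ai and Zhang [1] and extended to sufficient LCPs by Potra [13], splits the Newton direction into two parts. The part $\Delta z_-$ lowers the large products $x_is_i$. The part $\Delta z_+$ lifts the small ones and is given a much longer step. Following Liu et al. [8], Kheirfam and Chitsaz [6] combined both remedies in the step
$$z+\theta_1\Delta z_-+\theta_2\Delta z_++\theta_1^2\Delta z_-^c,\qquad z=(x,s), \tag{2}$$
and proved the bound $O((1+\kappa)^3\sqrt nL)$.

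The step (2) has three directions but only two step lengths. Deleting the third direction gives the Ai–Zhang method, so the corrector is not what produces the factor $\sqrt n$. We ask the opposite question: *can the second direction be deleted instead, if the corrector is given a weight of its own?*

The answer is yes, up to logarithmic factors. Replace the last coefficient in (2) by $\omega\theta_1^2$ with any fixed $\omega>1$, and draw the step lengths at random. Then the exponent of $n$ is $1/2$ (Corollary 3.7). The best published exponent we know for second-order steps along the unsplit direction in $\mathcal N_\infty^-$ is $3/4$. Our result also covers pure affine scaling, where for $L\le\sqrt n$ it improves the bound of [12] for every fixed order. Under the same step rule, no weight $0\le\omega\le1$ achieves this (Theorem 4.1).

Weighted correctors are not new. Colombo and Gondzio [2] damp them in practice, and Yamashita and Yang [16] study a curvature-amplified arc search whose iteration bound is linear in the barrier parameter. In numerical integration, enlarging the second-order term is a classical way to damp oscillations [11]. Our key estimate, Lemma 3.4, uses two further familiar ideas. The Taylor coefficients of an iterated one-step method are polynomials in the number of steps (cf. [4]), and a band-limited random sequence is predictable from its past.

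Section 2 fixes the setting, Section 3 presents and analyzes the algorithm, and Section 4 constructs hard problems for $\omega\le1$. Section 5 concludes. Products and quotients of vectors are componentwise, $e$ is the vector of ones, and $A\asymp B$ means $A=O(B)$ and $B=O(A)$.

## 2. The Wide Neighborhood and the Search Directions

Let $\mathcal F^0=\{(x,s)>0:s=Mx+q\}$. For $z=(x,s)$ write $w=xs$ and $\mu=x^Ts/n$. If $\mathcal F^0\ne\emptyset$, then for each $\mu>0$ it contains exactly one point with $w=\mu e$ [7]. These points form the central path. The wide neighborhood is
$$\mathcal N(\gamma)=\mathcal N^-_\infty(\gamma)=\{z\in\mathcal F^0:w\ge\gamma\mu e\}.$$
We fix parameters
$$0<\gamma<\gamma_0<1,\qquad 0\le\tau\le\gamma,\qquad\omega\ge0 .$$
All constants, including those in $O(\cdot)$, may depend on these four numbers and on nothing else.

The Newton direction $\Delta z$ and the corrector $\Delta z^c$ are defined by
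$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\tau\mu e-xs, \tag{3}$$
$$\Delta s^c=M\Delta x^c,\qquad s\Delta x^c+x\Delta s^c=-\Delta x\Delta s. \tag{4}$$
Our step is
$$\Phi_\theta(z)=z+\theta\Delta z+\omega\theta^2\Delta z^c .$$
On $\mathcal N(\gamma)$ the vector $\tau\mu e-xs$ has no positive part. Hence $\Delta z_+=0$ there, and (2) is exactly $\Phi_{\theta_1}$ with $\omega=1$. The case $\tau=0$ is affine scaling.

We use the relative directions and scales
$$u=\frac{\Delta x}x,\quad v=\frac{\Delta s}s,\quad u^c=\frac{\Delta x^c}x,\quad v^c=\frac{\Delta s^c}s,$$
$$\chi=\sqrt{1+\kappa},\qquad V=\chi\sqrt n,\qquad\Lambda=\chi V=(1+\kappa)\sqrt n .$$
A dot denotes differentiation along the vector field $\Delta z$, so that $\dot f(z)=Df(z)\Delta z$.

## 3. An Over-Corrected Path-Following Algorithm

A *run of scale $h$* is a sequence $z^{k+1}=\Phi_{\theta_k}(z^k)$ with $\theta_k=h\xi_k$, under one of two rules:

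- **(R)** the $\xi_k$ are independent and uniform on $[0,1]$;
- **(C)** $\xi_k=1$ for all $k$.

We put $\eta=h\Lambda$ and write $\mathbb E_k$ for expectation given $\xi_0,\dots,\xi_{k-1}$. The algorithm finds its scale by halving and does not use $\kappa$.

> **Input:** $\epsilon>0$; $\omega>1$; $\tau,\gamma$; a point $z^0\in\mathcal N(\gamma_0)$.
>
> Set $L:=\max\{1,\log(\mu_0/\epsilon)\}$ and $h:=1$.
>
> 1. Start a fresh run of scale $h$ from $z^0$, of at most $N=\lceil 8L/((1-\tau)h)\rceil$ steps. Abandon it if an iterate leaves $\mathcal N(\gamma)$.
> 2. Stop as soon as an iterate in $\mathcal N(\gamma)$ has $\mu\le\epsilon$.
> 3. If the run ends without such an iterate, set $h:=h/2$ and return to 1.

*Figure 1: The algorithm*

We first extend the directions to complex points. For $\bar z\in\mathcal N(\gamma)$ let
$$B(\bar z)=\Big\{z\in\mathbb C^{2n}:\|z/\bar z-e\|_\infty<\frac1{8\chi}\Big\},$$
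and let $B'(\bar z)$ be the concentric polydisc of half the radius. Put $\|p\|_*=\|(\bar w/\bar\mu)^{1/2}p\|_2$, so that $\sqrt\gamma\,\|p\|_2\le\|p\|_*\le\sqrt n\,\|p\|_\infty$.

**Lemma 3.1.** *Let $\bar z\in\mathcal N(\gamma)$.*

*(i) For $z\in B(\bar z)$ and $r\in\mathbb C^n$, the equation $s\hat x+xM\hat x=r$ has a unique solution, and $\|\hat x/x\|_*+\|M\hat x/s\|_*\le4\chi\|r/\bar w\|_*$.*

*(ii) The directions are holomorphic on $B(\bar z)$, where $\|u\|_*+\|v\|_*=O(V)$ and $\|u^c\|_*+\|v^c\|_*=O(V\Lambda)$.*

*(iii) There is a constant $c_1\in(0,1)$ such that every sequence of steps from $\bar z$ with complex lengths satisfying $\sum|\theta_j|\le c_1/\Lambda$ stays in $B'(\bar z)$.*

*Proof.* Put $p=\hat x/\bar x$ and $p'=M\hat x/\bar s$. For real $\hat x$, condition (1) and $4p_ip_i'\le(p_i+p_i')^2$ give
$$\|p\|_*^2+\|p'\|_*^2\le(1+2\kappa)\|p+p'\|_*^2 .$$
Adding this inequality for the real and imaginary parts extends it to complex $\hat x$. Hence $\|p\|_*+\|p'\|_*\le2\chi\|p+p'\|_*$. The vector
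$$(s\hat x+xM\hat x)/\bar w=(s/\bar s)p+(x/\bar x)p'$$
therefore differs from $p+p'$ by at most $\frac14\|p+p'\|_*$. This proves (i).

For (3) we have $\|r/\bar w\|_\infty=O(1)$. For (4) we have $\|r/\bar w\|_*=O(\|u\|_\infty\|v\|_*)=O(V^2)$. This gives (ii). Finally, a step changes $z/\bar z$ by $O(|\theta|V+|\theta|^2V\Lambda)=O(|\theta|\Lambda/\chi)$ in the maximum norm, and (iii) follows by induction. □

In particular, real steps as in (iii) preserve strict feasibility. Suppose that $f$ is holomorphic on $B(\bar z)$ with $|f|\le F$. By Cauchy's estimates, its derivative of any fixed order $j$ in the coordinates $z/\bar z$ is $O(F\chi^j)$ for the maximum norm, on the polydisc of three quarters the radius. Along the sequences in (iii) we therefore have
$$\begin{gathered}\dot f=O(F\Lambda),\qquad\ddot f=O(F\Lambda^2),\\ f\circ\Phi_\theta=f+\theta\dot f+O(F|\theta|^2\Lambda^2),\qquad \dot f\circ\Phi_\theta=\dot f+O(F|\theta|\Lambda^2).\end{gathered} \tag{5}$$

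Fix a coordinate $i$ and suppress its index. Define
$$y=\log\frac w\mu,\qquad a=\frac{u-v}2,\qquad b=\frac{u^c-v^c}2,\qquad\rho=u+v=\frac{\tau\mu}w-1 .$$
On $\mathcal N(\gamma)$ we have $|\rho|\le1$. A superscript $+$ denotes the value after one step.

**Lemma 3.2.** *After decreasing $c_1$ if necessary, the following hold for $z\in\mathcal N(\gamma)$ and $0\le\theta\le c_1/\Lambda$:*
$$\mu^+/\mu=1-(1-\tau)\theta+O(\chi^2\theta^2), \tag{6}$$
$$y^+-y=\tau\theta(\mu/w-1)+\vartheta E+O(\chi^2\theta^2). \tag{7}$$
*Here $\vartheta=1+O(\theta+|E|)$ lies in $[\frac12,2]$, and*
$$\begin{aligned}E&=(1-\omega)\theta^2uv+\omega\theta^3(uv^c+vu^c)+\omega^2\theta^4u^cv^c\\&=(\omega-1)\theta^2a^2-2\omega\theta^3ab+\omega^2\theta^4(a^4/4-b^2)+O(\theta^2+\theta^3a^2).\end{aligned} \tag{8}$$
*The error term in (6) vanishes if $M$ is skew-symmetric. Moreover,*
$$\|(\ddot z-2\Delta z^c)/z\|_\infty=O(V),\qquad 2b=\dot a+O(V). \tag{9}$$
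*If $\omega>1$, there are constants $c_2,C_2>0$ such that*
$$y^+-y\ge\tau\theta(\mu/w-1)+G-O(\chi^2\theta^2),\qquad G:=c_2\theta^2a^2-C_2\theta^4\dot a^2. \tag{10}$$

*Proof.* Since $u^c+v^c=-uv=a^2-\rho^2/4$, multiplying out gives $w^+/w=1+\theta\rho+E$ and both forms of (8). Lemma 3.1(ii) and the Cauchy–Schwarz inequality give
$$\sum_i\frac{w_i}{\mu}|E_i|=O(\theta^2V^2).$$
This proves (6) and shows that $E=O(\theta^2V^2)$. For skew-symmetric $M$, each of the three terms of $\sum_iw_iE_i$ is zero. Taking logarithms and using the mean value theorem gives (7).

Differentiating (3) gives $\ddot s=M\ddot x$ and
$$s\ddot x+x\ddot s=-2\Delta x\Delta s+r,\qquad r=\tau\dot\mu e-\dot w .$$
As $\|r/w\|_\infty=O(1)$, Lemma 3.1(i) gives the first part of (9). The second follows from $\dot u=\ddot x/x-u^2$, $\dot v=\ddot s/s-v^2$ and $u^2-v^2=2\rho a$.

Let $\omega>1$. Then $2\omega\theta^3|ab|\le\frac{\omega-1}4\theta^2a^2+O(\theta^4b^2)$. For small $c_1$, (8) and (9) yield
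$$E\ge\tfrac{\omega-1}2\theta^2a^2-O(\theta^4\dot a^2+\theta^2),$$
and (10) follows from (7). □

A single term $G$ can be negative, because $a$ may vanish where $\dot a$ does not. We show that the following steps repay this loss.

**Lemma 3.3.** *Let $m>d\ge1$ be integers, let $Q$ be a real polynomial of degree at most $d$, and let $\xi$ be uniform on $[0,1]$. Then*
$$Q'(0)^2\le12d^6\operatorname{Var}Q(\xi),\qquad Q(0)^2\le\frac{(d+1)^2}m\sum_{j=0}^{m-1}Q(j)^2 .$$

*Proof.* The orthonormal Legendre polynomials on $[0,1]$ satisfy $Q_l'(0)^2=(2l+1)l^2(l+1)^2$. The orthonormal discrete Chebyshev polynomials on $\{0,\dots,m-1\}$ satisfy [14, §2.8]
$$Q_l(0)^2=\frac{2l+1}m\prod_{j=1}^l\frac{m-j}{m+j}.$$
Expand $Q$ in each basis and apply the Cauchy–Schwarz inequality. □

Write $a_k=a(z^k)$ and $\dot a_k=\dot a(z^k)$.

**Lemma 3.4.** *Let $z^0\in\mathcal N(\gamma)$, let $m>d\ge1$ be integers, and let $4m\eta\le c_1$. Under rule (R),*
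$$\mathbb E\sum_{k<m}(h\dot a_k)^2\le O\Big(\frac{d^8}m\Big)\,\mathbb E\sum_{k<2m}a_k^2+O\big(md^89^{-d}V^2\big).$$

*Proof.* For $0\le k,j<m$ put
$$D_{k,j}=\mathbb E_{k+1}a_{k+1+j}-\mathbb E_ka_{k+1+j}.$$
All step sequences below start at $z^0$ and have total length at most $4mh$, so Lemma 3.1 applies to them. A holomorphic function that is $O(V)$ on $|t|\le3$ differs on $[0,1]$ from its Taylor polynomial of degree $d$ by at most some $\varepsilon_d=O(3^{-d}V)$.

*Step 1.* Given $z^k$, the function $t\mapsto a(\Phi_{ht}(z^k))$ is of this kind, and its derivative at $0$ is $h\dot a_k$. The conditional variance of $a_{k+1}$ is $\mathbb E_kD_{k,0}^2$. The first inequality of Lemma 3.3 gives
$$(h\dot a_k)^2\le24d^6\big(\mathbb E_kD_{k,0}^2+\varepsilon_d^2\big). \tag{11}$$

*Step 2.* Define $(Pf)(z,t)=\mathbb E_\xi f(\Phi_{ht\xi}(z),t)$ and $F_j(t)=(P^ja)(z^{k+1},t)$. For $j<m$, the function $F_j$ is holomorphic and $O(V)$ on $|t|\le3$, and $F_j(1)=\mathbb E_{k+1}a_{k+1+j}$.

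The operator $P$ commutes with multiplication by $t$, and $(P-I)f$ is always divisible by $t$. Hence $(P-I)^ra$ is divisible by $t^r$. Since
$$P^j=\sum_{r\ge0}\binom jr(P-I)^r,$$
the coefficient of $t^l$ in $F_j$ is a polynomial in $j$ of degree at most $l$. Thus, for $0\le j<m$, the number $F_j(1)$ is within $\varepsilon_d$ of a polynomial in $j$ of degree at most $d$. Subtracting conditional expectations, we see that $D_{k,j}$ is within $2\varepsilon_d$ of such a polynomial. The second inequality of Lemma 3.3 gives
$$D_{k,0}^2\le O\Big(\frac{d^2}m\Big)\sum_{j<m}D_{k,j}^2+O(d^2\varepsilon_d^2). \tag{12}$$

*Step 3.* For fixed $l$, the variables $D_{k,j}$ with $k+1+j=l$ are distinct increments of the martingale $(\mathbb E_ka_l)_k$. They are orthogonal, so
$$\sum_{k,j<m}\mathbb ED_{k,j}^2\le\sum_{l<2m}\mathbb Ea_l^2 .$$
Combining this with (11) and (12) proves the lemma. □

For constant steps we have an estimate with a larger remainder.

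**Lemma 3.5.** *Under rule (C), if $z^k\in\mathcal N(\gamma)$ and $m\eta\le c_1$, then*
$$(h\dot a_k)^2\le4m^{-2}(a_k^2+a_{k+m}^2)+O(m^2V^2\eta^4).$$

*Proof.* Summing (5) over $m$ steps gives $a_{k+m}-a_k=mh\dot a_k+O(m^2V\eta^2)$. □

**Theorem 3.6.** *Let $\omega>1$. There is a constant $c>0$ with the following property. Let $z^0\in\mathcal N(\gamma_0)$, $L\ge1$, $0<\delta\le\frac12$ and $\ell=\log(2\Lambda L/\delta)$. Suppose that $0<h\le h_*$, where*
$$h_*=\begin{cases}c/(\Lambda\ell^8)&\text{under (R) with }\tau>0,\\ c/(\Lambda\ell^8+\chi^2L)&\text{under (R) with }\tau=0,\\ c/(\chi^2n^{3/5})&\text{under (C) with }\tau>0.\end{cases}$$
*Let $N=\lceil8L/((1-\tau)h)\rceil$. Then $z^0,\dots,z^N\in\mathcal N(\gamma)$ and $\mu_N\le\mu_0\exp(-L)$, with probability at least $1-\delta$ under (R) and always under (C).*

*Proof.* Put $\sigma=\frac15\log(\gamma_0/\gamma)$. The constant $c$ is chosen last. In all three cases $\chi^2h\le\eta\le c$. Call an integer interval $[k_0,k_1)$ *admissible* if $k_1\le N$ and $z^0,\dots,z^{k_1-1}\in\mathcal N(\gamma)$. We first show that, for every coordinate and every admissible interval,
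$$\sum_{k_0\le k<k_1}G_k\ge-3\sigma-\beta\sum_{k_0\le k<k_1}\theta_k . \tag{13}$$
Under (C) we will have $\beta=O(c^5)$. Under (R) we will have $\beta=c_2h$, outside an event of probability at most $\delta/2$. For the analysis, a run that leaves $\mathcal N(\gamma)$ is continued as far as Lemma 3.1(iii) permits.

*Rule (C).* Choose a constant $m$ with $8C_2/m^2\le c_2$, and sum Lemma 3.5 over the interval. At most $m$ terms $a_{k+m}^2$ lie beyond it, and they contribute $O(h^2V^2)\le\sigma$. This gives (13) with
$$\beta=O(hV^2\eta^4)=O(h^5\chi^{10}n^3)=O(c^5).$$

*Rule (R).* Take $d=\lceil C_3\ell\rceil$ and $m=\lceil C_3d^8\rceil$ with a large constant $C_3$. Then $m\eta=O(c)$. Let $I_j=[jm,(j+1)m)$. If $z^0,\dots,z^{jm}\in\mathcal N(\gamma)$, put
$$X_j=C_2\sum_{k\in I_j}h^4\dot a_k^2,\qquad Y_j=\frac{c_2}2\sum_{k\in I_j\cup I_{j+1}}\theta_k^2(a_k^2+1).$$
Otherwise put $X_j=Y_j=0$. We have $\mathbb E_k\theta_k^2=h^2/3$ and $V\le\exp\ell$. So for large $C_3$, Lemma 3.4 gives
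$$\mathbb E_{jm}X_j\le\tfrac14\mathbb E_{jm}Y_j .$$
Each summand of $X_j$ or $Y_j$ is $O(\eta^2)$, and hence at most $\eta/(2m)$ for small $c$. In particular $X_j,Y_j\in[0,\eta]$. The inequality $\exp(p-p')\le1+2p-p'/2$ for $p,p'\in[0,1]$ now yields
$$\mathbb E_{jm}\exp\big((X_j-Y_j)/\eta\big)\le1 .$$

The variables $X_j,Y_j$ are determined by time $(j+2)m$. By iterated conditioning and Markov's inequality, the sum of $X_j-Y_j$ over $j=j_0,j_0+2,\dots,j_1$ exceeds $\sigma$ with probability at most $\exp(-\sigma/\eta)$. The union of these events over all coordinates and all $j_0,j_1\le N$ has probability at most
$$n(N+1)^2\exp(-\sigma/\eta)=O(\Lambda^4L^2\eta^{-2})\exp(-\sigma/\eta)\le\delta/2, \tag{14}$$
because $1/\eta\ge\ell/c$. Outside this union, every sum of $X_j-Y_j$ over consecutive indices $j\le N$ is at most $2\sigma$.

Given an admissible interval, use the indices $j$ for which $I_j\cup I_{j+1}$ lies in it. Each $k$ occurs in at most two of the sums $Y_j$. The blocks $I_j$ miss at most $3m$ points of the interval, whose losses total at most $3\eta\le\sigma$. This proves (13).

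*The neighborhood.* Assume (13), and suppose that $k_1\le N$ is the first index at which some coordinate has $y<\log\gamma$. Let $k_0-1$ be the last earlier index at which this coordinate has $y\ge\log\gamma_0$. One step changes $y$ by $O(\eta)\le\sigma$, and $\mu/w-1\ge1-\gamma_0$ on $[k_0,k_1)$. By (10) and (13),
$$-5\sigma>y_{k_1}-\log\gamma_0\ge-4\sigma+\big(\tau(1-\gamma_0)-\beta-O(\chi^2h)\big)\sum_{k_0\le k<k_1}\theta_k .$$
If $\tau>0$, the last term is nonnegative for small $c$. If $\tau=0$, it is at least $-O(\chi^2hL)\ge-\sigma$. Both cases are contradictory, so the iterates stay in $\mathcal N(\gamma)$.

*The gap.* By (6), $\mu_{k+1}\le\mu_k\exp(-(1-\tau)\theta_k/2)$. It therefore suffices that $\sum_{k<N}\xi_k\ge N/4$. This always holds under (C). Under (R), Hoeffding's inequality shows that it fails with probability at most $\exp(-N/8)\le\delta/2$. □

**Corollary 3.7.** *Let $\omega>1$ and $z^0\in\mathcal N(\gamma_0)$, and let $\delta,\ell$ be as above. Under (R), with probability at least $1-\delta$, the algorithm stops within*
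$$O\big((1+\kappa)\sqrt nL\ell^8\big)\ \text{ iterations if }\tau>0,\qquad O\big((1+\kappa)(\sqrt nL\ell^8+L^2)\big)\ \text{ iterations if }\tau=0 .$$
*Under (C) with $\tau>0$, it stops within $O((1+\kappa)n^{3/5}L)$ iterations.*

*Proof.* Unless it stops earlier, the algorithm makes a run with $h_*/2<h\le h_*$. The runs up to and including this one have total length $O(L/h_*)$. □

**Remark 3.8.** Long steps may be inserted. Any iterate can be replaced by a point of $\mathcal N(\gamma_0)$ with a smaller gap, found for example by a line search. An exit from $\mathcal N(\gamma)$ must then occur in an unmodified run that starts in $\mathcal N(\gamma_0)$. There are at most $N$ starting times, and (14) absorbs this extra factor.

## 4. Hard Problems for $\omega\le1$

We now show that the hypothesis $\omega>1$ cannot be relaxed. Todd and Ye [15] proved an $\Omega(n^{1/3})$ lower bound for first-order methods with adaptive steps, whereas our theorem concerns the prescribed rules (R) and (C). As in [3], a heavily repeated constraint drives the path through many turns.

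**Theorem 4.1.** *Let $0\le\omega\le1$, and use rule (R) or (C). There is a constant $C$ with the following property. Let $h$ be sufficiently small, and let*
$$n\ge Ch^{-1}\ \text{ if }\omega<1,\qquad n\ge Ch^{-3/2}\ \text{ if }\omega=1 .$$
*Then there are a skew-symmetric LCP of order $n$ and a central starting point for which the run of scale $h$ leaves $\mathcal N(\gamma)$ before the gap is halved, with probability tending to $1$ as $h\to0$.*

By (6), halving the gap of such a problem takes $\Omega(1/h)$ steps. A small scale that is safe for all problems of order $n$ therefore costs $\Omega(n)$ steps if $\omega<1$, and $\Omega(n^{2/3})$ steps if $\omega=1$.

*Proof.* Put $g=2$ if $\omega<1$ and $g=4$ if $\omega=1$. Let $K=\lceil Ah^{1/g-1}\rceil$, where the constant $A$ is chosen last. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $A$, and $o(1)$ refers to $h\to0$ with $A$ fixed.

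*Step 1: the problem.* Let $R\ge10$ be a large absolute constant, $J=\lfloor K/(10R)\rfloor$ and $T_j=0.9K-Rj$. The variables are $p_l$ for $1\le l\le K^2$, the pairs $\lambda_j,\nu_j$ for $1\le j\le J$, and $\pi$. With $T=K^{-1}\sum_lp_l$, their slacks are
$$\begin{aligned}p_l'&=1-K^{-1}\textstyle\sum_j\lambda_j,&\lambda_j'&=\nu_j+T-T_j-(-1)^j\pi,\\ \nu_j'&=1-\lambda_j,&\pi'&=20+\textstyle\sum_j(-1)^j\lambda_j .\end{aligned}$$
The matrix is skew-symmetric. Taking $\lambda_j=\frac12$ and large $\nu_j$ shows strict feasibility. The order lies between $K^2$ and $2K^2$, so $V=\Lambda\asymp K$ and $\eta\asymp hK=o(1)$. Larger orders are obtained by adding variables with constant slack $1$. These remain equal to $\mu$ and do not affect the run, so we ignore them.

Start at the central point with $\mu=1$. By symmetry the $p_l$ stay equal to each other, and $p_l'\in[0.99,1]$. Call an iterate *regular* if:

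- it lies in $\mathcal N(\gamma)$ and $\mu\ge\frac12$;
- $|y|\le K^{-1}$ for each $p_l$, and $|y|\le K^{-1/4}$ for each $\lambda_j$ and $\nu_j$;
- $\pi\le1$, and $y\le1$ for $\pi$.

The starting point is regular. Indeed $T\ge K$ there, so $\lambda_j\le10/K$ for odd $j$, whence $\pi'\ge19$.

Let $k^*$ be the first irregular index. By (6), $\sum_{k<k^*}\theta_k=O(1)$. With probability tending to $1$ we also have $k^*\le N_0:=\lceil8/((1-\tau)h)\rceil$.

*Step 2: regular points.* Put $\zeta_j=T-T_j$, $r_j=1/(1+|\zeta_j|)$ and $j(T)=\#\{j:\zeta_j<0\}$. At a regular point,
$$\frac{w_{\lambda_j}}{\lambda_j}-\frac{w_{\nu_j}}{1-\lambda_j}=\zeta_j-(-1)^j\pi .$$
Hence $\min\{\lambda_j,1-\lambda_j\}\asymp r_j$. If $|\zeta_j|\ge R/4$, then, with absolute constants,
$$\lambda_j=\mathbf 1[\zeta_j<0]+\mu/\zeta_j+O(K^{-1/4}r_j+r_j^2). \tag{15}$$
At most one index has $|\zeta_j|<R/4$. Over the other indices, the alternating sum of $\mu/\zeta_j$ is $O(1/R)$, and the errors sum to $o(1)+O(R^{-2})$. We can thus fix $R$ so that
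$$|\pi'-20|\le3,\qquad\text{and}\qquad\big|\pi'-20+\mathbf 1[j(T)\text{ odd}]\big|\le\tfrac14\ \text{ if }\min_j|\zeta_j|\ge R/4 . \tag{16}$$

Formula (15) also gives $\sum_j\lambda_j=j(T)+O(\log K)$. Since $Tp_l'=K\mu+O(1)$ and $j(T)=j+O(1+|\zeta_j|)$, we obtain
$$K\mu=T_j(1-j/K)+O(|\zeta_j|+\log K).$$
Consequently $r_j=O(\log K)/(1+|K\mu-T_j(1-j/K)|)$. As $\mu_k-\mu_{k+1}\asymp\theta_k\le1/K$, comparison with an integral gives
$$\sum_{k<k^*}\theta_kr_j(z^k)^2=O(K^{-1}\log^2K). \tag{17}$$

*Step 3: the coordinates other than $\pi$ remain nearly central.* The first term on the right of (7) never increases $|y|$, so it suffices to bound $\sum(|E|+\theta^2)$.

There are $K^2$ equal coordinates $p_l$. For them, Lemma 3.1(ii) gives $u,v=O(1)$ and $u^c,v^c=O(K)$. Hence $E=O(\theta^2)$, and $|y|=O(h)=o(1/K)$ up to time $k^*$.

Now let hats denote the components of either direction. Let $\rho_1,\rho_2$ be its right-hand sides in the rows of $\lambda_j,\nu_j$, divided by the corresponding products. Eliminating $\hat\lambda_j'$, $\hat\nu_j$ and $\hat\nu_j'$ gives
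$$\Big(\frac{\lambda_j'}{\lambda_j}+\frac{\nu_j}{\nu_j'}\Big)\hat\lambda_j=\lambda_j'\rho_1-\nu_j\rho_2-\hat T+(-1)^j\hat\pi .$$
The bracket is $\asymp r_j^{-2}$, and $\lambda_j',\nu_j=O(1/r_j)$. So all four relative components of these two pairs are
$$O\big(|\rho_1|+|\rho_2|+r_j(|\hat T|+|\hat\pi|)\big).$$
For $\Delta z$ this is $O(r_jK)$, because $\hat T$, $\hat\pi$ and $1/r_j$ are $O(K)$. For $\Delta z^c$ it is then $O(r_jK^2)$.

By (8), $E=O(r_j^2\theta^2K^2)$ if $\omega<1$, and $E=O(r_j^2\theta^3K^3)$ if $\omega=1$. By (17), $|y|$ is respectively $O(h+\eta\log^2K)$ and $O(h+\eta^2\log^2K)$ up to time $k^*$. In both cases this is $o(K^{-1/4})$.

*Step 4: the drift of $\pi\pi'$.* From now on $y$ and $a$ refer to $\pi$. We claim that, for a constant $c_3>0$ and with probability tending to $1$, uniformly in $k_0\le k_1\le k^*$,
$$y_{k_1}-y_{k_0}\le o(1)+\sum_{k_0\le k<k_1}\Big(\tau\theta_k(\mu_k/w_k-1)-c_3|\theta_ka_k|^g\Big). \tag{18}$$
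For $\omega<1$ this follows from (7) and (8), since the remaining terms sum to $O(h+h^2K^3)=o(1)$.

Let $\omega=1$, so that $\eta^4/h=O(A^4)$. By (8) and (9),
$$\vartheta E=-\theta^3a\dot a+\tfrac14\theta^4(a^4-\dot a^2)+O(\theta^2+\theta^3K^2+\theta^6K^6),$$
and the errors again sum to $o(1)$.

We use the following telescoping fact. Let $r\in\{3,4\}$ and $1\le j\le4$. If $f$ is holomorphic and $O(K^{r-1})$ on $B(z)$ for every regular $z$, then
$$\max_{k_1\le k^*}\Big|\sum_{k<k_1}h^r\xi_k^j\dot f(z^k)\Big|\to0\quad\text{in probability}. \tag{19}$$
To prove it, replace $\xi_k^j$ by $\xi_k\,\mathbb E\xi^j/\mathbb E\xi$. The difference of the sums, stopped at $\min\{k^*,N_0\}$, is a martingale of variance $O(\eta^6/h)=o(1)$. It is negligible by Doob's inequality. Next, Taylor's formula and (9) give
$$h^r\xi_k\dot f=h^{r-1}\big(f(z^{k+1})-f(z^k)\big)-\tfrac12h^{r+1}\xi_k^2\ddot f+O(\eta^{r+2}+h\eta^r).$$
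The first term telescopes to $O(\eta^{r-1})$, and the errors sum to $o(1)$. For $r=4$ the middle terms sum to $O(\eta^5/h)=o(1)$. For $r=3$ they are covered by the case $r=4$, applied to $\dot f$. This proves (19).

Taking $f=a^2/2$ and $r=3$ disposes of the term $\theta^3a\dot a$. Now put $\phi=-\log(\pi'/20)$. Then $\dot\phi=a+O(1)$, and $|\phi|\le\frac16$ at regular points by (16). For $f=\phi a^3$ we get
$$a^4-\dot a^2-2\dot f=-a^4-6\phi a^2\dot a-\dot a^2+O(K^3)\le-\tfrac34a^4+O(K^3).$$
Since $\sum\theta_k^4K^3=o(1)$, applying (19) with $r=4$ proves (18).

*Step 5: conclusion.* Assume (18) and $k^*\le N_0$. Applying (18) from the last index with $y\le0$ shows that $y\le o(1)$ up to time $k^*$. At time $k^*$ we still have $\pi'\ge16$, and hence $\pi<1$. By Step 3, it follows that $z^{k^*}\notin\mathcal N(\gamma)$ or $\mu_{k^*}<\frac12$.

Suppose that $\mu_{k^*}<\frac12$. Along the regular iterates, $T$ then passes from at least $K$ to at most $0.6K$, in steps of size $O(\eta)$. It therefore comes within $R/4$ of each midpoint $(T_j+T_{j+1})/2$ in turn. By (16), the total variation of $\pi'$ is at least $(J-2)/2$.

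One step changes $\pi'$ by $O(\theta|a|+\theta+\theta^2K^2)$, and the last two terms sum to $o(K)$. Thus $\sum_{k<k^*-1}\theta_k|a_k|=\Omega(K)$. There are $O(1/h)$ terms, so Hölder's inequality gives
$$\sum_{k<k^*-1}|\theta_ka_k|^g=\Omega(K^gh^{g-1})=\Omega(A^g).$$
By (18), $y_{k^*-1}\le O(1)-\Omega(A^g)$. For large $A$ this is less than $\log\gamma$, which contradicts regularity. Hence $\mu_{k^*}\ge\frac12$ and $z^{k^*}\notin\mathcal N(\gamma)$. □

## 5. Conclusion

With random step lengths, an over-weighted corrector can replace the positive Ai–Zhang direction in (2), at the price of a polylogarithmic factor. Each iteration needs one factorization and two solves. Under this step rule, among fixed weights $\omega\ge0$, scales $h=n^{-1/2+o(1)}$ are safe for halving the gap of all monotone problems only if $\omega>1$, and every $\omega>1$ admits such a scale.

We have not tried to optimize the factor $\ell^8$, and we make no claim about practical performance. We leave open whether the exponent $3/5$ is sharp for constant steps, and whether a deterministic sequence of step lengths attains the exponent $1/2$.
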